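\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Ric}{\mathcal R}
\newcommand{\That}{\hat{\mathcal T}}
\newcommand{\Pmax}{P_{\max}}

\begin{document}

\title{Contraction of the Riccati Map on an Order Interval:\\ A Short Proof from Concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction of the Riccati map is the basis of a recent analysis of terminal cost policy iteration by Baltussen, Lawrence, Katriniok, Mesbah and Heemels. For positive definite costs $Q,R$ and a Riccati supersolution $\Pmax$, they show that the map contracts the interval $[Q,\Pmax]$ in the Thompson metric $d_T$ with factor $1-e^{-d_T(Q,\Pmax)}$. We prove this theorem in a few lines, with the same hypotheses and factor. The proof splits the cost of one trajectory and applies the scalar arithmetic--geometric mean inequality, a device known from the theory of concave operators. It needs no Woodbury identity, regularization, derivative or imported contraction estimate. The same argument covers semidefinite $Q$ under observability. For truncated policy iteration that leaves the interval invariant, we recover their convergence guarantees and add an explicit condition on the horizons that ensures geometric convergence.
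\end{abstract}

\begin{IEEEkeywords}
Concave operators, optimal control, policy iteration, Riccati equation, Thompson metric.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{eceding}-horizon control (RHC) replaces the tail of an infinite-horizon cost by a terminal cost. One can try to improve that terminal cost by running the controller and recording what it spends. Baltussen \emph{et al.}~\cite{Baltussen2026} study this form of policy iteration (PI) for the linear quadratic regulator (LQR). They view each update as a perturbed iterate of the Riccati map. Their convergence results therefore rest on one theorem~\cite[Thm.~1]{Baltussen2026}: for positive definite costs, the Riccati map contracts the order interval between the state cost and any supersolution, with an explicit factor in the Thompson metric.

The proof in~\cite{Baltussen2026} works with the matrix formula for the map. After four preparatory lemmas, it applies the Woodbury identity and carries an order relation through two inversions. It then regularizes a possibly singular term, normalizes by a congruence, invokes the translation inequality of Lee and Lim~\cite[Prop.~4.1]{LeeLim2008}, and passes to a limit. Strict contraction comes from the cited inequality.

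In this paper, we work with the cost being minimized. Multiplying the terminal cost by $t\le1$ leaves the stage cost untouched. If the stage cost accounts for at least a fraction $1-\gamma$ of the value, the new value is at least $\gamma t+1-\gamma$ times the old one. This number is at least $t^\gamma$, and taking logarithms gives the contraction.

\subsection{Related Work}

\subsubsection{Riccati Contraction}
Bougerol~\cite{Bougerol1993} established contraction of Riccati maps in the Riemannian metric. Lee and Lim~\cite{LeeLim2008} treated a family of invariant metrics, including that of Thompson~\cite{Thompson1963}, by factoring such maps into inversions, congruences and translations. Krauth, Tu and Recht~\cite{Krauth2019} brought their estimates to the analysis of PI, and~\cite{Baltussen2026} takes the same route. Gaubert and Qu~\cite{GaubertQu2014} offer a second route, which expresses the Lipschitz constant of an order-preserving map through its derivative. The proof below needs neither the factorization nor the differential criterion.

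\subsubsection{Concave Operators}
The mechanism that we use is not new. Fixed-point theory for monotone concave maps goes back to Krasnosel'skii~\cite{Krasnoselskii1964}. The closest general result is Montrucchio's Thompson-metric contraction theorem for such maps on an order interval~\cite{Montrucchio1998}; see also~\cite{Marinacci2010}. As we recall it, its factor has the same form as the one below, and it was applied to a Riccati-type equation in economic dynamics. We cite it from memory and do not rely on it. Huang \emph{et al.}~\cite[Thm.~2]{Huang2026} use the same two steps as we do, concavity of the map and then of the logarithm, for an iteration that solves scalar stochastic Riccati equations.

Piotrowski and Cavalcante~\cite[Prop.~1]{Piotrowski2021} also derive contraction from concavity, on the positive orthant and with a larger factor (Remark~\ref{rem:direction}). Trading stage cost against terminal cost is familiar from Lincoln and Rantzer~\cite{Lincoln2006}, and Wu and Lin~\cite{WuLin2025} use concavity to study a homogenized Riccati map. Our observation is that this mechanism, applied directly to the finite-horizon cost, gives the contraction results of~\cite{Baltussen2026} with their exact constants.

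\subsubsection{Lookahead and Truncated Evaluation}
For discounted Markov decision processes, Efroni \emph{et al.}~\cite{Efroni2019} show that multistep lookahead with truncated evaluation need not contract. Horizon-dependent bounds in that setting appear in~\cite{Efroni2019,Winnicki2021}. Theorem~\ref{thm:horizon} is a bound of this kind for the undiscounted LQR problem.

\subsection{Contributions}

\textbf{1. A Short Proof of the Contraction Theorem.}
We prove~\cite[Thm.~1]{Baltussen2026} in full from a single inequality (Lemma~\ref{lem:split} and Theorem~\ref{thm:contraction}). That inequality gives monotonicity, invariance and contraction. Beyond elementary linear algebra and analysis, only Banach's fixed-point theorem is used. The inequality holds for every horizon, so the observable semidefinite case~\cite[Cor.~1]{Baltussen2026} needs no further estimate.

\textbf{2. Consequences for Truncated PI.}
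When the PI update leaves the interval invariant, we recover the input-to-state stability (ISS) bound~\cite[Thm.~2]{Baltussen2026} and the convergence certificate~\cite[Cor.~2]{Baltussen2026}. These deductions follow~\cite{Baltussen2026} and are included so that the whole chain can be checked here. Under the same invariance assumption, our argument also gives a closed-form sufficient condition on the horizons for geometric convergence (Theorem~\ref{thm:horizon}).

We do not revisit the results of~\cite{Baltussen2026} on linearization, closed-loop stability or constrained control.

\subsection{Notation}
We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the symmetric positive semidefinite and positive definite $n\times n$ matrices. The Loewner order is $\preceq$, and $[X,Y]:=\{P:X\preceq P\preceq Y\}$. The spectral norm is $\|\cdot\|$, and $F^j$ is the $j$-fold composition of a map $F$.

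\section{The LQR Setting}

Let $x_{i+1}=Ax_i+Bu_i$, with $x_i\in\mathbb R^n$ and $u_i\in\mathbb R^m$, and let
\[
\ell(x,u)=x^\top Qx+u^\top Ru,\qquad Q\succeq0,\quad R\succ0.
\]
For $P\in\mathbb S^n_+$, put $H(P):=R+B^\top PB\succ0$. The greedy gain and the Riccati map are
\begin{align*}
G(P)&:=-H(P)^{-1}B^\top PA,\\
\Ric(P)&:=Q+A^\top PA-A^\top PB\,H(P)^{-1}B^\top PA.
\end{align*}
Completing the square, with $v:=u-G(P)x$, gives
\begin{multline}
\label{eq:square}
\ell(x,u)+(Ax+Bu)^\top P(Ax+Bu)\\
=x^\top\Ric(P)x+v^\top H(P)v.
\end{multline}
Thus $\Ric$ maps $\mathbb S^n_+$ into itself. Minimizing over the inputs one at a time, last input first, yields
\begin{equation}
\label{eq:dp}
x_0^\top\Ric^j(P)x_0
=\min_{u_0,\dots,u_{j-1}}\Big\{\sum_{i=0}^{j-1}\ell(x_i,u_i)+x_j^\top Px_j\Big\}.
\end{equation}
We set $S_j:=\Ric^j(0)$, so that $S_1=Q$. A \emph{supersolution} is a matrix $\Pmax\succ0$ with $\Ric(\Pmax)\preceq\Pmax$.

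\section{The Riccati Map}

\subsection{The Thompson Metric}
For $X,Y\in\mathbb S^n_{++}$, the Thompson metric is
\[
d_T(X,Y):=\log\max\{\lambda_{\max}(X^{-1}Y),\lambda_{\max}(Y^{-1}X)\}.
\]
It is continuous in $(X,Y)$. Equivalently, for $t\in(0,1]$,
\begin{equation}
\label{eq:thompson}
d_T(X,Y)\le-\log t
\iff X\succeq tY\ \text{and}\ Y\succeq tX.
\end{equation}

\subsection{Splitting the Cost}

\begin{lemma}[Cost splitting]
\label{lem:split}
Let $X,Y\in\mathbb S^n_+$ and $t\in(0,1]$ satisfy $X\succeq tY$. Then, for every $j\ge1$,
\begin{equation}
\label{eq:split}
\boxed{\Ric^j(X)\succeq t\,\Ric^j(Y)+(1-t)S_j.}
\end{equation}
\end{lemma}

\begin{proof}
Fix $x_0$ and take inputs that are optimal in~\eqref{eq:dp} for $P=X$. Let $L$ be their total stage cost and $x_j$ their final state. Then
\begin{align*}
x_0^\top\Ric^j(X)x_0
&=L+x_j^\top Xx_j\\
&\ge t\,(L+x_j^\top Yx_j)+(1-t)L\\
&\ge t\,x_0^\top\Ric^j(Y)x_0+(1-t)\,x_0^\top S_jx_0,
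\end{align*}
since the same inputs are candidates in~\eqref{eq:dp} for $P=Y$ and for $P=0$.
\end{proof}

\subsection{Contraction on an Order Interval}

\begin{theorem}[{\cite[Thm.~1]{Baltussen2026}}]
\label{thm:contraction}
Let $Q\succ0$ and $R\succ0$, and let $\Pmax$ be a supersolution. Put $\mathcal P:=[Q,\Pmax]$ and
\[
\Lambda:=\lambda_{\max}(Q^{-1/2}\Pmax Q^{-1/2}),\qquad
\gamma:=1-\Lambda^{-1}.
\]
Then $\gamma=1-e^{-d_T(Q,\Pmax)}\in[0,1)$, the space $(\mathcal P,d_T)$ is complete, $\Ric(\mathcal P)\subseteq\mathcal P$, and
\[
\boxed{d_T(\Ric(X),\Ric(Y))\le\gamma\,d_T(X,Y),\qquad X,Y\in\mathcal P.}
\]
The map $\Ric$ has exactly one fixed point $P^\star$ in $\mathcal P$, and
$d_T(\Ric^k(P),P^\star)\le\gamma^kd_T(P,P^\star)$ for all $P\in\mathcal P$ and $k\ge0$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:split} with $t=1$ says that $\Ric$ is monotone. Hence, whenever $0\preceq P\preceq\Pmax$,
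\begin{equation}
\label{eq:chain}
Q=\Ric(0)\preceq\Ric(P)\preceq\Pmax\preceq\Lambda Q.
\end{equation}
So $\mathcal P$ is nonempty and invariant, and $\Lambda=e^{d_T(Q,\Pmax)}\ge1$.

Let $X,Y\in\mathcal P$ and $t:=e^{-d_T(X,Y)}$. We have $X\succeq tY$ by~\eqref{eq:thompson} and $Q\succeq(1-\gamma)\Ric(Y)$ by~\eqref{eq:chain}. Lemma~\ref{lem:split} and the weighted arithmetic--geometric mean inequality give
\begin{equation}
\label{eq:key}
\begin{aligned}
\Ric(X)&\succeq t\,\Ric(Y)+(1-t)Q\\
&\succeq(\gamma t+1-\gamma)\,\Ric(Y)
\succeq t^\gamma\,\Ric(Y).
\end{aligned}
\end{equation}
The same holds with $X$ and $Y$ exchanged. By~\eqref{eq:thompson}, this is the contraction estimate.

The set $\mathcal P\subset\mathbb S^n_{++}$ is compact in norm and $d_T$ is continuous. Thus $(\mathcal P,d_T)$ is compact, hence complete. Banach's theorem, that a strict contraction of a nonempty complete metric space has a unique fixed point, provides $P^\star$. Iterating the estimate with $Y=P^\star$ gives the rate.
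\end{proof}

\begin{remark}[Why we scale down]
\label{rem:direction}
Concavity is often written as $\Ric(\zeta P)\preceq\zeta\Ric(P)-(\zeta-1)Q$ for $\zeta\ge1$. This form occurs in the proof of~\cite[Cor.~1]{Baltussen2026}, which then returns to the translation inequality. Comparing $Q$ with the smaller image $\Ric(P)$ gives $\Ric(\zeta P)\preceq(\gamma\zeta+1-\gamma)\Ric(P)$, and now the mean inequality points the wrong way. This is the route of~\cite{Piotrowski2021}. It leads to the factor $\log(\gamma\zeta+1-\gamma)/\log\zeta$, which exceeds $\gamma$ when $\zeta>1$ and $0<\gamma<1$. In~\eqref{eq:key}, $Q$ is compared with the image that is to be bounded from above, and the factor $\gamma$ results.
\end{remark}

\begin{remark}[Sharpness]
No smaller factor depending only on $\Lambda$ is valid. Given $\Lambda>1$, take $n=1$, $B=0$, $Q=1$, $A^2=\gamma$ and $\Pmax=\Lambda$. Then $\Ric(p)=1+\gamma p$ fixes $\Lambda$, and the derivative of $\log\Ric(p)$ with respect to $\log p$ equals $\gamma$ at $p=\Lambda$.
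\end{remark}

\subsection{Semidefinite State Cost}

\begin{corollary}[{\cite[Cor.~1]{Baltussen2026}}]
\label{cor:semidefinite}
Let $Q\succeq0$ and $R\succ0$, let $(A,Q^{1/2})$ be observable, and let $\Pmax$ be a supersolution. Then $S_n\succ0$. Fix any $\nu\ge1$ with $S_\nu\succ0$, and put $\mathcal P_\nu:=[S_\nu,\Pmax]$,
\[
\bar\gamma:=1-e^{-d_T(S_\nu,\Pmax)},\qquad
\gamma_j:=\bar\gamma^{\lfloor j/\nu\rfloor},
\]
with $\gamma_j=1$ for $j<\nu$. Then $\mathcal P_\nu$ is complete under $d_T$ and invariant under $\Ric$. For $X,Y\in\mathcal P_\nu$ and $j\ge0$,
\begin{equation}
\label{eq:multistep}
d_T(\Ric^j(X),\Ric^j(Y))\le\gamma_j\,d_T(X,Y).
\end{equation}
The maps $\Ric$ and $\Ric^\nu$ have the same unique fixed point $P^\star$ in $\mathcal P_\nu$. In particular, $d_T(\Ric^{k\nu}(X),P^\star)\le\bar\gamma^kd_T(X,P^\star)$ for all $k\ge0$.
\end{corollary}

\begin{proof}
If $x_0^\top S_nx_0=0$, the optimal inputs in~\eqref{eq:dp} have zero cost. They therefore vanish, and $Q^{1/2}A^ix_0=0$ for $i<n$. Observability gives $x_0=0$, so $S_n\succ0$.

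The proof of Theorem~\ref{thm:contraction} used three properties of the map: it satisfies~\eqref{eq:split}, its value at $0$ is positive definite, and it does not increase $\Pmax$. The map $\Ric^\nu$ has all three, the last by monotonicity. Hence the conclusions of the theorem hold with $(\Ric^\nu,S_\nu)$ in place of $(\Ric,Q)$.

Since $S_{j+1}=\Ric^j(Q)\succeq S_j$, we have $\Ric(S_\nu)\succeq S_\nu$, so $\Ric$ itself preserves $\mathcal P_\nu$. Dropping the last term of~\eqref{eq:split} shows that $\Ric$ is nonexpansive there, and~\eqref{eq:multistep} follows. Finally, if $P^\star$ is the fixed point of $\Ric^\nu$ in $\mathcal P_\nu$, then so is $\Ric(P^\star)$. Thus $\Ric(P^\star)=P^\star$. Conversely, every fixed point of $\Ric$ is fixed by $\Ric^\nu$.
\end{proof}

\section{Receding-Horizon Control}

The assumptions and notation of Corollary~\ref{cor:semidefinite} apply throughout this section. They include the case $Q\succ0$, $\nu=1$.

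\subsection{The Truncated Update}
For a gain $K$, put $A_K:=A+BK$ and
\[
\Phi_K(P):=Q+K^\top RK+A_K^\top PA_K.
\]
Fix a planning horizon $N\ge1$ and an evaluation horizon $M\ge1$. The truncated PI update of~\cite{Baltussen2026} is
\[
\That(P):=\Phi_K^M(P),\qquad K:=G(\Ric^{N-1}(P)).
\]
Write $W_i:=\Ric^i(P)$ and
\[
\Pi_i:=(K-G(W_i))^\top H(W_i)(K-G(W_i)).
\]
Identity~\eqref{eq:square} with $u=Kx$ gives $\Phi_K(W_i+E)=W_{i+1}+\Pi_i+A_K^\top EA_K$ for every symmetric $E$. By induction, the excess cost $C(P):=\That(P)-\Ric^M(P)$ is
\begin{equation}
\label{eq:excess}
C(P)=\sum_{i=0}^{M-1}(A_K^{M-1-i})^\top\Pi_iA_K^{M-1-i}\succeq0.
\end{equation}
In particular, $\That(P)\succeq S_\nu$ on $\mathcal P_\nu$. Define
\[
e^{\max}:=\max_{P\in\mathcal P_\nu}d_T(\That(P),\Ric^N(P)).
\]
This maximum and those below are attained, by continuity and compactness.

\subsection{The ISS-Type Bound}

\begin{lemma}[Invariance and perturbation size, {\cite[Sec.~IV-C]{Baltussen2026}}]
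\label{lem:margin}
Suppose $\Ric(\Pmax)\prec\Pmax$. Then $D(P):=\Pmax-\Ric^M(P)$ is positive definite on $\mathcal P_\nu$. Put
\begin{align*}
\rho&:=\max_{P\in\mathcal P_\nu}\lambda_{\max}(D(P)^{-1}C(P)),\\
\kappa&:=\lambda_{\max}(\Ric^M(S_\nu)^{-1}\Pmax),\\
\Delta&:=\max_{P\in\mathcal P_\nu}d_T(\Ric^M(P),\Ric^N(P)).
\end{align*}
Then $\That(\mathcal P_\nu)\subseteq\mathcal P_\nu$ if and only if $\rho\le1$. Moreover,
\[
e^{\max}\le\bar e:=\Delta+\log(1+\rho(\kappa-1)).
\]
\end{lemma}

\begin{proof}
Monotonicity gives $D(P)\succeq\Pmax-\Ric(\Pmax)\succ0$. The bound $\That(P)\succeq S_\nu$ always holds, and $\That(P)\preceq\Pmax$ means $C(P)\preceq D(P)$. This proves the equivalence. Since $\Pmax\preceq\kappa\Ric^M(S_\nu)\preceq\kappa\Ric^M(P)$,
\[
0\preceq C(P)\preceq\rho D(P)\preceq\rho(\kappa-1)\Ric^M(P).
\]
Thus $d_T(\That(P),\Ric^M(P))\le\log(1+\rho(\kappa-1))$, and the triangle inequality gives $e^{\max}\le\bar e$.
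\end{proof}

\begin{theorem}[{\cite[Thm.~2]{Baltussen2026}}]
\label{thm:iss}
Let $N\ge\nu$ and $M\ge1$, and suppose $\That(\mathcal P_\nu)\subseteq\mathcal P_\nu$. For $P_0\in\mathcal P_\nu$, put $P_{k+1}:=\That(P_k)$,
\[
d_k:=d_T(P_k,P^\star),\qquad e_k:=d_T(P_{k+1},\Ric^N(P_k)).
\]
Then $P_k\in\mathcal P_\nu$, $e_k\le e^{\max}$ and $d_{k+1}\le\gamma_Nd_k+e_k$ for all $k$. Hence
\begin{gather*}
d_k\le\gamma_N^kd_0+\sum_{i=0}^{k-1}\gamma_N^{k-1-i}e_i,\\
\boxed{\limsup_{k\to\infty}d_k\le\frac{e^{\max}}{1-\gamma_N}.}
\end{gather*}
If $\Ric(\Pmax)\prec\Pmax$, as assumed in~\cite{Baltussen2026}, then $e^{\max}$ may be replaced by $\bar e$.
\end{theorem}

\begin{proof}
Invariance gives $P_k\in\mathcal P_\nu$ and hence $e_k\le e^{\max}$. By~\eqref{eq:multistep},
\[
d_{k+1}\le e_k+d_T(\Ric^N(P_k),P^\star)\le e_k+\gamma_Nd_k.
\]
Iterate this inequality and sum the geometric series, using $\gamma_N<1$. The last claim is Lemma~\ref{lem:margin}.
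\end{proof}

\subsection{Exact Convergence}
The certificate of~\cite{Baltussen2026} compares the two quantities
\[
r(P):=d_T(P,\Ric^M(P)),\quad
\varepsilon(P):=d_T(\That(P),\Ric^M(P)).
\]

\begin{corollary}[{\cite[Cor.~2]{Baltussen2026}}]
\label{cor:residual}
Let $N,M\ge\nu$ and suppose $\That(\mathcal P_\nu)\subseteq\mathcal P_\nu$. For $\delta>0$, let $\Omega_\delta:=\{P\in\mathcal P_\nu:r(P)\le\delta\}$. Let $\omega(\delta)$ be the supremum of $\varepsilon/r$ on $\Omega_\delta\setminus\{P^\star\}$, or zero if that set is empty. Then $\omega(\delta)\to0$ as $\delta\downarrow0$. If
\[
q_\delta:=\gamma_M+(1+\gamma_M)\omega(\delta)<1,
\]
then $r(\That(P))\le q_\delta r(P)$ on $\Omega_\delta$, this set is invariant, and every PI sequence that enters it converges to $P^\star$. If also $e^{\max}/(1-\gamma_N)<\delta/(1+\gamma_M)$, then every PI sequence in $\mathcal P_\nu$ converges to $P^\star$.
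\end{corollary}

\begin{proof}
Write $d:=d_T(P,P^\star)$. By~\eqref{eq:multistep} and the triangle inequality,
\begin{equation}
\label{eq:residual}
(1-\gamma_M)d\le r(P)\le(1+\gamma_M)d.
\end{equation}
The maps $G\circ\Ric^i$ are smooth on the compact convex set $\mathcal P_\nu$ and agree at $P^\star$. Hence~\eqref{eq:excess} gives $\|C(P)\|=O(\|P-P^\star\|^2)$. By~\eqref{eq:thompson}, we have $\varepsilon(P)\le\|C(P)\|/\lambda_{\min}(S_\nu)$ and
\[
\pm(P-P^\star)\preceq(1-e^{-d})\Pmax\preceq d\,\Pmax.
\]
So $\varepsilon=O(d^2)=O(r^2)$, and $\omega(\delta)\to0$. Next,
\begin{align*}
r(\That(P))&\le\varepsilon(P)+\gamma_Md_T(P,\That(P))\\
&\le\gamma_Mr(P)+(1+\gamma_M)\varepsilon(P),
\end{align*}
which is at most $q_\delta r(P)$ on $\Omega_\delta$. With~\eqref{eq:residual}, this gives invariance and convergence. Under the last hypothesis, Theorem~\ref{thm:iss} and~\eqref{eq:residual} give $r(P_k)<\delta$ for large $k$.
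\end{proof}

Estimate~\eqref{eq:key} needs an upper bound on only one of the two images. It can therefore be applied to the evaluation map $\Phi_K^M$ without knowing that $K$ is stabilizing. This gives a test that involves neither $\omega$ nor $e^{\max}$.

\begin{theorem}[A horizon condition]
\label{thm:horizon}
Let $N\ge1$ and $M\ge\nu$, and suppose $\That(\mathcal P_\nu)\subseteq\mathcal P_\nu$. Put
\[
\boxed{q:=\bar\gamma+M(\gamma_{N-1}+\gamma_N).}
\]
Then $d_T(\That(P),P^\star)\le q\,d_T(P,P^\star)$ for all $P\in\mathcal P_\nu$. If $q<1$, every PI sequence in $\mathcal P_\nu$ thus converges geometrically to $P^\star$.
\end{theorem}

\begin{proof}
Put $d:=d_T(P,P^\star)$, $W:=\Ric^{N-1}(P)$ and $\Phi:=\Phi_{G(W)}$. Each $\Phi^j$ is affine and monotone, and $\Phi^j(0)\succeq S_j$ by~\eqref{eq:dp}. Hence~\eqref{eq:split} holds with $\Phi^j$ in place of $\Ric^j$. Since $\Phi(X)\succeq\Ric(X)$, the map $\Phi$ preserves $\{X:X\succeq S_\nu\}$, and by~\eqref{eq:split} it is nonexpansive there. Using $\Phi(W)=\Ric^N(P)$ and~\eqref{eq:multistep},
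\begin{align*}
d_T(\Phi^M(P^\star),P^\star)
&\le M\,d_T(\Phi(P^\star),P^\star)\\
&\le M\big(d_T(P^\star,W)+d_T(\Phi(W),P^\star)\big)\\
&\le(q-\bar\gamma)d.
\end{align*}

We have $P^\star\succeq e^{-d}P$, and invariance gives
\[
(1-\bar\gamma)\Phi^M(P)\preceq(1-\bar\gamma)\Pmax\preceq S_\nu\preceq S_M.
\]
The computation~\eqref{eq:key}, applied to $\Phi^M$ with $X=P^\star$ and $Y=P$, therefore yields
\[
\That(P)=\Phi^M(P)\preceq e^{\bar\gamma d}\,\Phi^M(P^\star)\preceq e^{qd}P^\star.
\]
Conversely, \eqref{eq:excess}, \eqref{eq:multistep} and $\gamma_M\le\bar\gamma\le q$ give $\That(P)\succeq\Ric^M(P)\succeq e^{-qd}P^\star$.
\end{proof}

\begin{remark}[Meeting the hypotheses]
For fixed $M$ and $\Pmax$, we have $q<1$ for all large $N$, although the required $N$ may be conservative. Invariance is a separate hypothesis. It holds for large $N$ if, for example, $M\ge\nu$ and $\Pmax=cP^\star$ with $c>1$. Indeed, by~\eqref{eq:multistep}, $\That$ converges uniformly on $\mathcal P_\nu$ to $\Phi^M_{G(P^\star)}$ as $N\to\infty$. This monotone affine map fixes $P^\star$, so it is bounded above on $\mathcal P_\nu$ by $cP^\star-(c-1)S_\nu\prec\Pmax$.
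\end{remark}

\section{Conclusions}
The contraction theorem of Baltussen \emph{et al.} follows from splitting the cost of one optimal trajectory and applying $\gamma t+1-\gamma\ge t^\gamma$. The same two steps handle observable semidefinite state costs. When the PI update preserves the interval, they also give a horizon condition for geometric convergence. We have not determined whether invariance alone implies convergence for all horizons $N$ and $M$.

\begin{thebibliography}{99}

\bibitem{Baltussen2026}
T.~M.~J.~T. Baltussen, N.~P. Lawrence, A.~Katriniok, A.~Mesbah, and W.~P.~M.~H. Heemels, ``Policy iteration over terminal cost functions: From LQR to MPC,'' arXiv:2611.03401, 2026.

\bibitem{LeeLim2008}
H.~Lee and Y.~Lim, ``Invariant metrics, contractions and nonlinear matrix equations,'' \emph{Nonlinearity}, vol.~21, no.~4, pp.~857--878, 2008.

\bibitem{Bougerol1993}
P.~Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol.~31, no.~4, pp.~942--959, 1993.

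\bibitem{Thompson1963}
A.~C. Thompson, ``On certain contraction mappings in a partially ordered vector space,'' \emph{Proc. Amer. Math. Soc.}, vol.~14, no.~3, pp.~438--443, 1963.

\bibitem{Krauth2019}
K.~Krauth, S.~Tu, and B.~Recht, ``Finite-time analysis of approximate policy iteration for the linear quadratic regulator,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2019, arXiv:1905.12842.

\bibitem{GaubertQu2014}
S.~Gaubert and Z.~Qu, ``The contraction rate in Thompson metric of order-preserving flows on a cone -- application to generalized Riccati equations,'' arXiv:1206.0448, 2012.

\bibitem{Krasnoselskii1964}
M.~A. Krasnosel'skii, \emph{Positive Solutions of Operator Equations}. Groningen: Noordhoff, 1964.

\bibitem{Montrucchio1998}
L.~Montrucchio, ``Thompson metric, contraction property and differentiability of policy functions,'' \emph{J. Econ. Behav. Organ.}, vol.~33, pp.~449--466, 1998.

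\bibitem{Marinacci2010}
M.~Marinacci and L.~Montrucchio, ``Unique solutions for stochastic recursive utilities,'' \emph{J. Econ. Theory}, vol.~145, pp.~1776--1804, 2010.

\bibitem{Huang2026}
Z.~Huang, G.~Shao, L.~Wang, and Q.~Zhang, ``A two-sided monotone iteration for extended stochastic Riccati equations: Convergence and stability,'' arXiv:2608.07977, 2026.

\bibitem{Piotrowski2021}
T.~Piotrowski and R.~L.~G. Cavalcante, ``The fixed point iteration of positive concave mappings converges geometrically if a fixed point exists: Implications to wireless systems,'' arXiv:2110.11055, 2021.

\bibitem{Lincoln2006}
B.~Lincoln and A.~Rantzer, ``Relaxing dynamic programming,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~8, pp.~1249--1260, 2006.

\bibitem{WuLin2025}
D.~Wu and Y.~Lin, ``Lyapunov and Riccati equations from a positive system perspective,'' arXiv:2511.17243, 2025.

\bibitem{Efroni2019}
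Y.~Efroni, G.~Dalal, B.~Scherrer, and S.~Mannor, ``How to combine tree-search methods in reinforcement learning,'' in \emph{Proc. AAAI Conf. Artif. Intell.}, 2019, arXiv:1809.01843.

\bibitem{Winnicki2021}
A.~Winnicki, J.~Lubars, M.~Livesay, and R.~Srikant, ``The role of lookahead and approximate policy evaluation in reinforcement learning with linear value function approximation,'' arXiv:2109.13419, 2021.

\end{thebibliography}

\end{document}
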